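\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\renewcommand{\thesection}{\Roman{section}}
\renewcommand{\thesubsection}{\Alph{subsection}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\Nin}{N^{\mathrm{in}}}
\newcommand{\Nout}{N^{\mathrm{out}}}

\title{\bf A Short Convergence Proof for the Graph Balancing\\
Subgradient Method over Directed Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
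\maketitle

\begin{abstract}
We study a network of agents who minimize a sum of privately known convex
functions by communicating along directed links. Makhdoumi and Ozdaglar
proposed a subgradient method for this problem that balances the graph while
it optimizes. Their main theorem bounds the objective error and the consensus
violation of the ergodic averages by $O(\frac{\log T}{\sqrt T})$ after $T$
iterations. We give a short, self-contained proof of this theorem. It rests on
a one-step inequality for the distance between the vector of estimates and an
arbitrary consensus vector. Applied at the current mean, the inequality
telescopes to the consensus bound. Applied at an optimal solution, it
telescopes to the objective bound. No estimate on products of time-varying
matrices is needed, and the proof allows larger initial weights.
\end{abstract}

\section{Introduction}

\subsection{Motivation}
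In learning, estimation and control over networks, each agent typically knows
only its own part of a common objective. Distributed subgradient methods
handle this by combining local subgradient steps with averaging among
neighbors. When links work in one direction only, naive averaging gives some
agents more influence than others, and the wrong objective is minimized. The
method of Makhdoumi and Ozdaglar \cite{MO} removes this bias with node weights
that are learned alongside the estimates. Its update matrices change at every
step and are, in general, doubly stochastic only in the limit. Our purpose is
to show that the method can nevertheless be analyzed like the centralized
subgradient method, by expanding one square and summing over time.

\subsection{Related Works and Contribution}
Rate proofs for distributed subgradient methods usually have two stages. The
first unrolls the iteration and uses the mixing of matrix products to bound the
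distance of each estimate from the network mean. The second treats the mean as
an inexact subgradient iteration and transfers its guarantee back to the
agents.

\noindent\textbf{Undirected Graphs:} For undirected graphs, and more generally
for doubly stochastic weights, this scheme goes back to \cite{NO09}. It is also
the scheme of the survey \cite{NOR} and of the refined analysis in \cite{Ol}.
Two other viewpoints are close to ours. The paper \cite{NOP} follows the summed
squared distance of all estimates from a fixed point, while still bounding the
disagreement through matrix products. The paper \cite{YLY} interprets the
iteration, for smooth functions and symmetric weights, as gradient descent on
an objective with a quadratic disagreement penalty.

\noindent\textbf{Directed Graphs:} Subgradient methods based on push-sum are
analyzed in \cite{NO15,LL}. Weight balancing is combined with average consensus
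in \cite{CH,LMS} and with subgradient steps in \cite{MO}. The proof in
\cite{MO} is the closest to ours, and we know of no later simplification of
it. It applies the Perron--Frobenius theorem to the weights and two ergodic
theorems for inhomogeneous products \cite{Se} to the update matrices. It then
carries out the two stages above and estimates a double sum of step sizes.

We prove the main result of \cite{MO} (Theorem 3 there and here) by replacing
the ergodic theorems, both stages and the double sum with one inequality,
Lemma~\ref{lem:step}. Averaging with balanced weights reduces the squared
distance to \emph{every} consensus vector by at least a fixed multiple of the
squared disagreement, and the imbalance of the weights adds only a summable
error. The consensus bound and the upper bound on the objective are then two
independent special cases.

The ingredients are classical, and we prove each of them. Geometric convergence
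of the weights, and the change of variables that turns their update into a
Markov chain, appear in \cite{CH}. We obtain the convergence by Doeblin's
argument (see \cite[Ch.~4]{LPW}), and we compare weights along shortest paths
as in \cite[Lemma~2]{MO}. The sum of squares identity for balanced graphs in
Lemma~\ref{lem:energy} is used for consensus in \cite{OM}, and a discrete time
counterpart is used in \cite{NOOT}. Our contribution is Lemma~\ref{lem:step}
and its use for both rates.

\subsection{Outline}
Section~\ref{sec:setup} recalls the problem and the algorithm, and
Section~\ref{sec:weights} treats the weights. Section~\ref{sec:conv} proves the
one-step inequality, deduces consensus and optimality bounds for general step
sizes, and ends with the main theorem. Section~\ref{sec:concl} concludes.

\subsection{Basic Notations}
Vectors are columns, a prime denotes transposition, and inequalities between
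vectors are entrywise. We write $\one$ for the all-ones vector, $\be_j$ for the
$j$th unit vector, $\|\cdot\|$ for the Euclidean norm and $\|\cdot\|_1$ for the
$L_1$ norm. The \emph{spread} of a vector is the convex function
\[
s(\bx)=\max_{i,j}|x_i-x_j|.
\]
By the triangle inequality, $\|A\bx\|_1\le a\|\bx\|_1$ whenever every column of
$A$ has $L_1$ norm at most $a$. Logarithms are natural.

\section{Problem Setup and Algorithm}\label{sec:setup}

\subsection{Formulation}
Let $G=(V,E)$ be a directed graph on $V=\{1,\dots,n\}$, $n\ge2$, where
$(j,i)\in E$ means that $j$ sends to $i$. Node $i$ has in-neighbors $\Nin(i)$,
out-neighbors $\Nout(i)$ and out-degree $d_i$. It holds a convex, possibly
non-smooth function $f_i:\mathbb R\to\mathbb R$, and the agents seek to solve
\begin{equation}\label{eq:problem}
\min_{x\in\mathbb R}\ \sum_{i=1}^n f_i(x).
\end{equation}
We fix an optimal solution $x^*$ and put $\bx^*=x^*\one$ and
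$F(\bx)=\sum_i f_i(x_i)$. The next two assumptions are those of \cite{MO}.

\begin{assumption}[Strong connectivity]\label{as:graph}
Every node of $G$ can be reached from every other node by a directed path.
\end{assumption}

\begin{assumption}[Bounded subgradients]\label{as:L}
For some $L>0$, all subgradients of all the $f_i$ have absolute value at most
$L$.
\end{assumption}

We write $D$ for the diameter of $G$ and $d^*=\max_i d_i$. Since each $f_i$ is
$L$-Lipschitz,
\begin{equation}\label{eq:lip}
|F(\bx)-F(z\one)|\le nL\,s(\bx)
\qquad\text{whenever }\min_i x_i\le z\le\max_i x_i .
\end{equation}

\subsection{Algorithm}
\begin{definition}[Balancing weights]
A vector $\bw\in\mathbb R^n$ \emph{balances} $G$ if
$d_iw_i=\sum_{j\in\Nin(i)}w_j$ for every $i\in V$.
\end{definition}

In the algorithm of \cite{MO}, agent $i$ keeps an estimate $x_i(t)$ and a weight
$w_i(t)$. Given a step size $\alpha(t)>0$ and any subgradient
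$g_i(t)\in\partial f_i(x_i(t))$, it computes
\begin{align}
x_i(t+1)&=\bigl(1-d_iw_i(t)\bigr)x_i(t)+\sum_{j\in\Nin(i)}w_j(t)x_j(t)
          -\alpha(t)g_i(t),\label{eq:x}\\
w_i(t+1)&=\frac12w_i(t)+\frac1{2d_i}\sum_{j\in\Nin(i)}w_j(t).\label{eq:w}
\end{align}
Performance is measured at the ergodic average
\[
\hat\bx(T)=\frac1{S(T)}\sum_{t=0}^T\alpha(t)\bx(t),
\qquad S(T)=\sum_{t=0}^T\alpha(t).
\]
The initial estimates are arbitrary, while the initial weights must be small.

\begin{assumption}[Initial weights]\label{as:w}
With $\beta=(d^*)^{-(D+1)}$, we have $\mathbf 0\le\bw(0)\le\beta\one$, and
$\bw(0)$ is neither $\mathbf 0$ nor $\beta\one$.
\end{assumption}

This covers the positive initial weights $w_i(0)\le(d^*)^{-(2D+1)}$ of
\cite{MO}, except for a directed cycle with all weights equal to one. In that
case the theorem itself fails (Remark~\ref{rem:cycle}).
Assumptions~\ref{as:graph}--\ref{as:w} are in force from now on.

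\section{Convergence of Weights}\label{sec:weights}
Everything we need to know about update \eqref{eq:w} is in the following lemma.

\begin{lemma}\label{lem:weights}
The sequence $\bw(t)$ converges geometrically to a vector $\bw$ that balances
$G$. Moreover, $0<d_iw_i<1$ and $0\le d_iw_i(t)\le1$ for all $i$ and $t$.
\end{lemma}

\begin{proof}
In the variables $u_i(t)=d_iw_i(t)$, update \eqref{eq:w} is
$\bu(t+1)=P\bu(t)$, where the $j$th column of $P$ is the probability vector
$\frac12\be_j+\frac1{2d_j}\sum_{i\in\Nout(j)}\be_i$. Thus $\bu(t)\ge\mathbf 0$
and $\one'\bu(t)$ is a positive constant. Following a shortest path and then
staying in place shows that every entry of $P^D$ is at least
$\eta=(2d^*)^{-D}$. So $P^D-\eta\one\one'$ is non-negative with column sums
$1-n\eta$, and
\[
\|P^D\bv\|_1=\|(P^D-\eta\one\one')\bv\|_1\le(1-n\eta)\|\bv\|_1
\qquad\text{whenever }\one'\bv=0 .
\]
The increments $\bu(t+1)-\bu(t)=P^t(\bu(1)-\bu(0))$ have zero sum, so they decay
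geometrically. Hence $\bu(t)$ converges geometrically to some $\bu=P\bu$. This
equation says that the weights $w_i=u_i/d_i$ balance $G$. They are positive
because $u_i=[P^D\bu]_i\ge\eta\one'\bu>0$.

Let $w_{\min}=\min_iw_i$. Balance gives $w_j\le d^*w_i$ on every edge $(j,i)$.
Using this along a shortest path from any node to a node of least weight, we
get
\[
d_iw_i\le(d^*)^{D+1}w_{\min}=w_{\min}/\beta\qquad\text{for all }i .
\]
The right side is less than one, since
$\sum_id_iw_i=\sum_id_iw_i(0)<\beta\sum_id_i$. Finally, $\bw(0)\le\beta\one$
implies $\bu(0)\le(\beta/w_{\min})\bu$. Multiplying by $P^t$ gives
$\bu(t)\le(\beta/w_{\min})\bu\le\one$.
\end{proof}

Our bounds involve the following quantities, which depend only on $G$ and
$\bw(0)$:
\begin{equation}\label{eq:const}
\sigma=\max_i\sqrt{d_iw_i},\qquad
c=\frac{(1-\sigma)w_{\min}}{D},\qquad
\epsilon(t)=\max_i d_i|w_i(t)-w_i| .
\end{equation}
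By Lemma~\ref{lem:weights}, $\sigma$ and $c$ lie in $(0,1)$, and $\epsilon(t)$
is at most one and decays geometrically.

\section{Convergence of Algorithm}\label{sec:conv}

\subsection{Preliminary Results}
For $\bv\in\mathbb R^n$, let $M_{\bv}$ be the matrix defined by
$[M_{\bv}\bx]_i=d_iv_ix_i-\sum_{j\in\Nin(i)}v_jx_j$. It is linear in $\bv$, and
its $j$th column has sum zero and $L_1$ norm at most $2d_j|v_j|$. Update
\eqref{eq:x} reads
\begin{equation}\label{eq:compact}
\bx(t+1)=Q(t)\bx(t)-\alpha(t)\bg(t),\qquad Q(t)=I-M_{\bw(t)} .
\end{equation}
We first relate the limiting matrix $M=M_{\bw}$ to the quadratic form
\[
\cE(\bx)=\sum_{(j,i)\in E}w_j(x_i-x_j)^2 .
\]

\begin{lemma}\label{lem:energy}
For every $\bx\in\mathbb R^n$,
\[
2\bx'M\bx=\cE(\bx),\qquad
\|M\bx\|^2\le\sigma^2\cE(\bx),\qquad
c\,s(\bx)^2\le(1-\sigma)\cE(\bx).
\]
\end{lemma}

\begin{proof}
Expanding the squares and using balance,
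$\cE(\bx)=2\sum_id_iw_ix_i^2-2\sum_{(j,i)\in E}w_jx_ix_j=2\bx'M\bx$.
Balance and the Cauchy--Schwarz inequality give
\[
[M\bx]_i^2=\Bigl(\sum_{j\in\Nin(i)}w_j(x_i-x_j)\Bigr)^2
\le d_iw_i\sum_{j\in\Nin(i)}w_j(x_i-x_j)^2,
\]
and the second claim follows by summing over $i$. For the third, apply
Cauchy--Schwarz along a shortest path from a largest to a smallest entry of
$\bx$ to get $s(\bx)^2\le D\,\cE(\bx)/w_{\min}$.
\end{proof}

We can now prove the one-step inequality.

\begin{lemma}\label{lem:step}
For any $\bx(t)\in\mathbb R^n$, $\alpha(t)\ge0$ and $z\in\mathbb R$, update
\eqref{eq:x} satisfies
\begin{equation}\label{eq:step}
\|\bx(t+1)-z\one\|^2+c\,s(\bx(t))^2+2\alpha(t)\bigl(F(\bx(t))-F(z\one)\bigr)
\le\|\bx(t)-z\one\|^2+r(t),
\end{equation}
where
\[
r(t)=\frac{2nL^2\alpha(t)^2+12\,\epsilon(t)\|\bx(t)\|_1^2}{1-\sigma}.
\]
\end{lemma}

\begin{proof}
We drop the argument $t$ from $\bx$, $\bg$, $\alpha$ and $\epsilon$. Put
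$\bp=M_{\bw(t)-\bw}\,\bx$, so that
\[
\bx(t+1)=\bx-(M\bx+\bp+\alpha\bg),\qquad
\|\bp\|\le\|\bp\|_1\le2\epsilon\|\bx\|_1 .
\]
Since $\one'M\bx=\one'\bp=0$ and $2\bx'M\bx=\cE(\bx)$, expanding the square
gives
\[
\|\bx(t+1)-z\one\|^2-\|\bx-z\one\|^2
=-\cE(\bx)-2\bx'\bp-2\alpha\bg'(\bx-z\one)+\|M\bx+\bp+\alpha\bg\|^2 .
\]
Here $-2\bx'\bp\le4\epsilon\|\bx\|_1^2$, and
$\bg'(\bx-z\one)\ge F(\bx)-F(z\one)$ by the subgradient inequality. Convexity
of $\|\cdot\|^2$ and Lemma~\ref{lem:energy} bound the last term by
\[
\frac{\|M\bx\|^2}{\sigma}+\frac{\|\bp+\alpha\bg\|^2}{1-\sigma}
\le\sigma\cE(\bx)+\frac{8\epsilon^2\|\bx\|_1^2+2nL^2\alpha^2}{1-\sigma}.
\]
Adding these bounds and using $\epsilon\le1$ and
$(1-\sigma)\cE(\bx)\ge c\,s(\bx)^2$, we obtain \eqref{eq:step}.
\end{proof}

The error $r(t)$ does not depend on $z$, so we may choose $z$ freely at each
step. We write $R(T)=\sum_{t=0}^Tr(t)$.

\subsection{Consensus in Estimates}
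Our first choice of $z$ is the mean of the current estimates.

\begin{theorem}\label{th:cons}
For any positive step sizes and any $T\ge0$,
\[
s(\hat\bx(T))\le\frac1{S(T)}
\left(\frac{\|\bx(0)\|^2+R(T)}{2nL}+\frac{2nL}{c}\sum_{t=0}^T\alpha(t)^2\right).
\]
\end{theorem}

\begin{proof}
Let $\delta(t)=\min_z\|\bx(t)-z\one\|^2$, which is attained at the mean of the
entries of $\bx(t)$. Take this $z$ in \eqref{eq:step} and \eqref{eq:lip}. With
$s=s(\bx(t))$ and $a=2nL\alpha(t)$, we find
$\delta(t+1)+cs^2-as\le\delta(t)+r(t)$. Since $cs^2\ge2as-a^2/c$, this gives
\[
2nL\,\alpha(t)\,s(\bx(t))\le\delta(t)-\delta(t+1)+r(t)
+\frac{4n^2L^2\alpha(t)^2}{c}.
\]
Sum over $0\le t\le T$, divide by $2nL\,S(T)$, and use $\delta(0)\le\|\bx(0)\|^2$
and the convexity of the spread.
\end{proof}

\subsection{Optimality Convergence}
Our second choice of $z$ is the optimal solution.

\begin{theorem}\label{th:opt}
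For any positive step sizes and any $T\ge0$,
\[
-nL\,s(\hat\bx(T))\le F(\hat\bx(T))-F(\bx^*)
\le\frac{\|\bx(0)-\bx^*\|^2+R(T)}{2S(T)} .
\]
\end{theorem}

\begin{proof}
For the upper bound, take $z=x^*$ in \eqref{eq:step}, discard $c\,s(\bx(t))^2$,
sum over $0\le t\le T$ and use the convexity of $F$. The lower bound follows
from \eqref{eq:lip}, since $F(z\one)\ge F(\bx^*)$ for all $z$.
\end{proof}

\subsection{Convergence Rate: Choice of Step Size}
To reach the main theorem it remains to bound $R(T)$. Because $\epsilon(t)$
decays geometrically, a crude bound on the estimates is enough.

\begin{theorem}\label{th:rate}
Let $\alpha(t)=\frac1{\sqrt{t+1}}$. For every $\bx(0)$, both
$\max_{i,j}|\hat x_i(T)-\hat x_j(T)|$ and $|F(\hat\bx(T))-F(\bx^*)|$ are
$O(\frac{\log T}{\sqrt T})$. Moreover, there is a constant $K$, depending only
on $G$ and $\bw(0)$, such that for $\bx(0)=\mathbf 0$, all $T\ge2$ and all
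$i,j\in V$,
\begin{align}
|\hat x_i(T)-\hat x_j(T)|&\le8nLK\,\frac{\log T}{\sqrt T},\label{eq:rate1}\\
F(\hat\bx(T))-F(\bx^*)&\le\frac{n(x^*)^2}{2\sqrt T}
   +4nL^2K\,\frac{\log T}{\sqrt T}.\label{eq:rate2}
\end{align}
\end{theorem}

\begin{proof}
For $T\ge2$ we have $S(T)\ge(T+1)\alpha(T)\ge\sqrt T$ and
$\sum_{t=0}^T\alpha(t)^2\le1+\log(T+1)\le4\log T$. By Lemma~\ref{lem:weights},
the columns of $Q(t)$ are probability vectors. Thus \eqref{eq:compact} gives
$\|\bx(t+1)\|_1\le\|\bx(t)\|_1+nL\alpha(t)$, and so
\[
\|\bx(t)\|_1\le\|\bx(0)\|_1+2nL\sqrt t\le\bigl(\|\bx(0)\|_1+2nL\bigr)\sqrt{t+1}.
\]
The sum $B=\sum_{t\ge0}(t+1)\epsilon(t)$ is finite, and therefore
\[
R(T)\le\frac{8nL^2\log T+12B\bigl(\|\bx(0)\|_1+2nL\bigr)^2}{1-\sigma}
=O(\log T).
\]
Both rates now follow from Theorems~\ref{th:cons} and~\ref{th:opt}.

If $\bx(0)=\mathbf 0$, then $1\le2\log T$ gives $R(T)\le8nL^2K_0\log T$ with
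$K_0=\frac{1+12nB}{1-\sigma}$. Theorem~\ref{th:cons} bounds the spread by
$(4LK_0+8nL/c)\frac{\log T}{\sqrt T}$, and Theorem~\ref{th:opt} gives
\eqref{eq:rate2} with $K_0$ in place of $K$. Hence $K=K_0+1/c$ works in both
inequalities.
\end{proof}

By \eqref{eq:lip}, the same rate holds for the objective of \eqref{eq:problem}
evaluated at the average $\hat x_i(T)$ of any single agent. The next two remarks
compare our statement with that of \cite{MO}. Neither is used in the proof.

\begin{remark}[The constants of \cite{MO}]\label{rem:const}
Theorem 3 of \cite{MO} is \eqref{eq:rate1} with $\frac{C}{1-\lambda}$ in place
of $K$, together with \eqref{eq:rate2} with $1+\frac{12C}{1-\lambda}$ in place
of $4K$. There $C$ and $\lambda<1$ are constants, asserted to exist in
\cite[Lemma~3]{MO}, such that
\begin{equation}\label{eq:mix}
\bigl|[Q(t)\cdots Q(k)]_{ij}-\tfrac1n\bigr|\le C\lambda^{t-k+1}
\qquad\text{for all }t\ge k\ge0\text{ and }i,j\in V.
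\end{equation}
This estimate is a further consequence of Lemma~\ref{lem:step}. Run
\eqref{eq:compact} with zero step sizes from $\bx(k)=\be_j$. Then $\bx(t)$ is a
probability vector and $\delta(t)=\|\bx(t)-\frac1n\one\|^2\le n\,s(\bx(t))^2$,
so \eqref{eq:step} with $z=\frac1n$ gives
\[
\delta(t+1)\le\Bigl(1-\frac cn\Bigr)\delta(t)+\frac{12\,\epsilon(t)}{1-\sigma}.
\]
Fix $\lambda\in(0,1)$ with $\lambda^2>1-c/n$ and $\epsilon(t)=O(\lambda^{2t})$.
Take $C\ge\max\{1,(1-\lambda)K\}$ so large that the last term is at most
$C^2(\lambda^2-1+c/n)\lambda^{2t}$ for all $t$. Induction from $\delta(k)\le1$
yields $\delta(t)\le C^2\lambda^{2(t-k)}$, which implies \eqref{eq:mix}. Since
$\frac C{1-\lambda}\ge K$, both inequalities of \cite[Theorem~3]{MO} hold as
printed for this pair $(C,\lambda)$ and all $T\ge2$.

We do not claim that this pair is the smallest possible. We also note that the
particular values $C=\frac1{1-\gamma}$, $\lambda=1-\gamma$ in the proof of
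\cite[Lemma~3]{MO}, where $\gamma$ is a lower bound on the positive entries of
the $Q(t)$, cannot be used in general. On a directed $n$-cycle with all weights
$\frac12$, the number $\gamma$ does not depend on $n$, while a product of $n-2$
update matrices has a zero entry. For large $n$ this contradicts
\eqref{eq:mix} with those values.
\end{remark}

\begin{remark}[The excluded initial weights]\label{rem:cycle}
If $\bw(0)=\mathbf 0$, the agents never communicate. The case $d^*=1$,
$\bw(0)=\one$ must also be left out. Take the cycle on two nodes, with
$f_1(x)=f_2(x)=\max\{x,-2x\}$, $\bx(0)=(1,-1)'$ and
$\alpha(t)=\frac1{\sqrt{t+1}}$. The weights stay equal to one, and by induction
the entries of $\bx(t+1)$ are $1+2S(t)$ and $-1-S(t)$ in some order. Their sum
tends to infinity, so $F(\hat\bx(T))\ge\hat x_1(T)+\hat x_2(T)\to\infty$,
whereas $F(\bx^*)=0$.
\end{remark}

\section{Conclusion}\label{sec:concl}
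We gave an elementary proof that the graph balancing subgradient method reaches
consensus and optimality at rate $O(\frac{\log T}{\sqrt T})$. Once the weights
are known to converge geometrically, the method is a balanced iteration with a
summable error. One expansion of the squared distance to a consensus vector
then yields both bounds.

\end{document}
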